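# The Cost of Incremental Learning in the Anticipation Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The anticipation model of Wang and Yuwono is known to learn finitely many temporal sequences one after another, given enough units. Simulations have suggested that the retraining caused by a new sequence does not depend on how many are already stored. This question is settled for the model without chunking, as described by the learning steps of the original proof. Suppose that sequences have length at most $L$, contexts have length at most $D$, and at most $\beta$ different symbols precede any ambiguous subsequence. It is proven that adding a sequence takes $O(\beta LD^2)$ sweeps in every retraining order. For $\beta\ge3$, $D\ge5$, and $L\ge3D$, the original training procedure attains this bound up to a constant factor. Since $\beta$ counts sequence identifiers, it can grow with the memory, and the suggested independence fails in the worst case: one sequence of length five can force each of $k$ stored sequences to be retrained, whatever the order. A modified rule, in which detectors keep an input trace and split on a mismatch, adds any sequence of length $L$ in at most $L(L-1)/2$ sweeps. For both rules, one detector per distinct context and a short-term memory of length $D$ suffice.**

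## I. INTRODUCTION

A MEMORY that keeps learning must be able to accept a new item without rebuilding what it already holds. Networks that share units among items often cannot do so, because new training overwrites the old [9]. For temporal sequences the difficulty arises from recurring subsequences. It is economical to store such a subsequence once, but a later sequence may continue it differently, and every sequence that relied on the shared copy is then affected.

Wang and Arbib [13] stored complex sequences by means of detectors that recognize contexts held in short-term memory (STM). In the *anticipation model* of Wang and Yuwono [14], a detector lengthens its context whenever it anticipates the wrong symbol. Theorem 1 of their subsequent paper [15] states that, with enough detectors and STM units, this model can learn a finite number of sequences sequentially. The proof allows one detector for every component after the identifier and shows that retraining eventually stops. For the addition of one sequence, it yields only a bound proportional to the size of the whole memory.

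Simulations on 97 sequences in [15] pointed to something much stronger, namely that the number of retraining sweeps does not grow with the memory. Wang and Yuwono named this property *capacity-independent incremental learning*. A later account of the model appears in [12].¹ We know of no proof or refutation of the property.

Later theory addresses neighboring questions. Dabagia *et al.* [4] prove that a Hebbian network memorizes a sequence of nearly disjoint stimuli. Prediction suffix trees [11] use contexts of variable length, and Dekel *et al.* [5] give mistake bounds for learning them online. Kosoy [8] and Avnery [1] give efficient predictors that make $O(z\log n)$ mistakes on a string of length $n$ with $z$ Lempel–Ziv phrases. Memory requirements of continual learning are studied in [3] and [7]. These results concern other learners and do not bound the repair that a single addition makes necessary in the anticipation model.

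In this paper, we strengthen the theorem of [15] by bounding that repair. Our main result is that interference is local. The number of mismatches still to come is bounded by the number of components now anticipated wrongly, times a factor that depends only on context lengths and on how many symbols can precede an ambiguous subsequence. Two constructions show that the bound has the right order and that capacity independence is false in the worst case. We then change one learning step and prove capacity independence for every addition.

Section II fixes the terminology and the model. Section III proves the upper bounds, and Section IV gives the two constructions. Section V introduces and analyzes the modified rule. Section VI discusses the results.

¹ We did not have the full texts of [12] and [14]. The properties of the model are taken from their statement in [15].

## II. THE ANTICIPATION MODEL

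### A. Terminology

Let $S_1,\dots,S_k$ be sequences of symbols. Each begins with an *identifier*, a symbol that occurs nowhere else in the set. The length $|S_i|\ge2$ includes the identifier.

A *history* is a nonempty proper prefix of one of the sequences. The symbol that follows a history $h$ is its *successor* $\tau(h)$. There are $N=\sum_i|S_i|-k$ histories. We write $u\preceq v$ if $u$ is a suffix of $v$, equality included. Suffixes are always nonempty. Because of the identifiers, no history is a suffix of another.

A string is *ambiguous* if it is a suffix of two histories with different successors. Every suffix of an ambiguous string is ambiguous, and no history is ambiguous. The *context* $c(h)$ is the shortest unambiguous suffix of $h$, and $d(h)$ is its length. Thus the ambiguous suffixes of $h$ are exactly those shorter than $d(h)$. Put

$$D=\max_h d(h),\qquad C=\{c(h):h\text{ a history}\},\qquad W=\sum_{c\in C}|c|.$$

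Here $D$ is the *degree* of the set. A context shared by several histories is counted once in $C$, so $|C|\le N$.

An *extension* of a string $u$ is a suffix of a history that consists of one symbol followed by $u$. That symbol may be an identifier. The *branching* $\beta$ of the set is the largest number of extensions of an ambiguous string, with $\beta=1$ if no string is ambiguous.

### B. Network Description

The network has $m$ detectors and an STM that holds the last $r$ input symbols. Initially all detectors are uncommitted. A committed detector has a *template* $u$ and anticipates a symbol $a$, and we write it as $u\to a$. Its *degree* is $|u|\le r$.

The *winner* for a history $h$ is the detector with the longest template that is a suffix of $h$. The history is *correct* if it has a winner and the winner anticipates $\tau(h)$. Otherwise it is *wrong*. A learning step at $h$ takes one of three forms.

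- **(R1)** If $h$ is correct, nothing changes.
- **(R2)** If the winner has degree $j$ and anticipates a symbol other than $\tau(h)$, its template becomes the suffix of $h$ of length $j+1$, and it now anticipates $\tau(h)$.
- **(R3)** If there is no winner, a new detector is committed. Its template is the last symbol of $h$, and it anticipates $\tau(h)$.

These are the three cases in the proof of [15, Theorem 1], and we take them as the definition of the model. The Appendix relates them to the network equations. A step other than (R1) is a *mismatch*.

Two facts follow directly from the definition.

1) A mismatch at $h$ produces a suffix of $h$ longer than every template that matched $h$. Hence templates remain distinct, and the changed detector is the winner for $h$ after the step.

2) A step at a history ending in the symbol $p$ involves only the *$p$-detectors*, those whose templates end in $p$.

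## III. BOUNDS ON INCREMENTAL LEARNING

A *sweep* of a sequence performs a step at each of its histories, from shortest to longest. A sequence is *intact* if all its histories are correct, that is, if the network generates its components in order from the identifier. Sweeping an intact sequence changes nothing, so we count only sweeps of sequences that are not intact. Every counted sweep contains a mismatch.

*Training* means any succession of sweeps, starting from the blank network. *Round* $i$ begins when $S_1,\dots,S_{i-1}$ are intact and $S_i$ is introduced. It consists of sweeps of $S_1,\dots,S_i$ in any order, and it ends when all of these are intact. Its *cost* is the number of counted sweeps.

The procedure of [15], which we call the *cyclic procedure*, is one such order. It sweeps $S_i$ until it is intact. It then visits $S_1,\dots,S_i$ in repeated cycles, sweeping each until it is intact.

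We first let $m$ and $r$ be unlimited and determine how much of each is used. The *owner* of a detector is the history at which it was last changed.

*Lemma 1:* At every point of training:

a) a detector with owner $g$ anticipates $\tau(g)$, and its template is a suffix of $c(g)$;

b) every detector is the winner for its owner;

c) the owners of distinct detectors have distinct contexts.

*Proof:* We prove a) and b) by induction on the steps. A detector committed by (R3) satisfies both. It has degree one, so it displaces no other winner.

Suppose (R2) is applied at $h$ to a detector $z$ with template $u$ and owner $g$. Then $u$ is a suffix of both $g$ and $h$, and $\tau(g)\ne\tau(h)$. Hence $u$ is ambiguous and $|u|<d(h)$. The new template $v$ therefore exists and is a suffix of $c(h)$, so $z$ satisfies a) and b).

Another detector $z'$, with owner $g'$, could lose to $z$ only if $v\preceq g'$. In that case $u\preceq g'$. Since $z'$ was the winner for $g'$, its degree is at least $|u|+1=|v|$. Templates are distinct, so $z'$ still wins.

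To derive c) from a) and b), let a template $u$ with owner $g$ be a suffix of a history $h$. If $|u|>d(h)$, then $c(h)$ is a proper suffix of $u$, hence of $c(g)$, and so is ambiguous. This is impossible. Thus every template that matches $h$ is a suffix of $c(h)$, and histories with the same context have the same winner. Now c) follows from b). Q.E.D.

*Theorem 1:* If $m\ge|C|$ and $r\ge D$, then training in any order produces at most

$$W\le\sum_{i=1}^k\frac{|S_i|(|S_i|-1)}2\tag{1}$$

mismatches. Hence any procedure that keeps sweeping sequences that are not intact makes all of them intact within $W$ sweeps. If $r<D$, there is no state in which all sequences are intact.

*Proof:* By Lemma 1, the detectors can be assigned distinct members of $C$ so that each template is a suffix of its assigned context. Thus at most $|C|$ detectors are committed, no degree exceeds $D$, and the degrees sum to at most $W$. Each mismatch raises this sum by exactly one. Inequality (1) follows from $d(h)\le|h|$.

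If $r<D$, some string of length $r$ is ambiguous. Two histories that end in it have different successors but match the same templates, so one of them is wrong. Q.E.D.

From now on we assume $m\ge|C|$ and $r\ge D$.

*Remark 1:* Counting degree increments is the idea behind the termination argument of [15], whose remarks also observe that $r\ge D$ suffices and that the order of training can be relaxed. The new point in Theorem 1 is that a shared context is paid for only once. For example, take $k$ sequences that consist of an identifier followed by the same $n$ distinct symbols. They have $N=kn$ but $|C|=k+n-1$.

*Remark 2:* If all lengths are at most $L$, the first $k$ rounds cost at most $L(L-1)/2$ on average. This leaves open whether one round can consume most of the total.

The difficulty in bounding a single round is that repairs cause further damage. A sequence that is retrained takes detectors away from others, and these take detectors in turn. Our main theorem confines the whole cascade to the immediate neighborhood of the original errors.

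*Theorem 2:* Consider any state reached by training, in which some sequences may not yet have been presented. Let $Q$ be the set of histories that are wrong in this state. Then further training on the same set, in any order, produces at most

$$\beta\sum_{h\in Q}\frac{d(h)(d(h)+1)}2\;\le\;\beta\,|Q|\,\frac{D(D+1)}2\tag{2}$$

mismatches. In particular, a round that introduces a sequence of length $L$ costs at most $\beta(L-1)D(D+1)/2$.

*Proof:* Call the given state *initial*. Let $U$ be the set of ambiguous suffixes of members of $Q$. It is closed under taking suffixes. Call a detector *frozen* if its template is not in $U$. Among the suffixes of a history, those in $U$ are shorter than those outside $U$. Hence a matching frozen detector beats every detector that is not frozen.

We prove the following by induction on the steps:

$$\text{every history whose winner is frozen is correct.}\tag{3}$$

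As long as (3) holds, no frozen detector changes.

Suppose that initially some $h\in Q$ had a frozen winner, with template $u$ and owner $g$. Since $u\preceq h$ and $u\notin U$, the string $u$ is unambiguous, so $\tau(g)=\tau(h)$. By Lemma 1a), $h$ would be correct, a contradiction. Thus (3) holds initially.

Assume that (3) has held so far, and let a mismatch at a history $g$ give a detector $z$ the template $v$. Either $z$ is new or its previous template was in $U$. If $v\in U$, the frozen detectors are the same as before, and (3) persists.

If $v\notin U$, then $z$ is the only newly frozen detector. It suffices to show that $\tau(h)=\tau(g)$ for every history $h$ whose winner is now $z$. This is clear if $v$ is unambiguous.

Suppose that $v$ is ambiguous. Since $v\notin U$, no member of $Q$ ends in $v$. Hence $g$ and $h$ were both correct initially. If the initial winner for either of them had degree at least $|v|$, its template would end in $v$ and so lie outside $U$. That detector would be frozen and still present, and $z$ would not now be the winner. Therefore both initial winners had templates that are suffixes of $v$, and so they were the same detector. It anticipated both $\tau(g)$ and $\tau(h)$, which proves (3).

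Let $F$ consist of the last symbols of the members of $Q$, together with all extensions of members of $U$. We claim that every mismatch produces a template in $F$. For (R2) this follows from (3). For (R3) at a history $g\in Q$ it is immediate. If (R3) is applied at $g\notin Q$, then $g$ had a winner initially, and that detector has since changed. Its initial template was therefore in $U$, so $g$ ends in the same symbol as a member of $Q$.

At any later time, the detectors that have changed since the initial state thus have distinct templates in $F$. Each has changed at most as many times as its degree. The number of mismatches is therefore at most $\sum_{v\in F}|v|$.

A history $h\in Q$ has one ambiguous suffix of each length $1,\dots,d(h)-1$. It contributes at most $1+\beta(2+\dots+d(h))$ to this sum, which gives (2). At the start of a round, only the $L-1$ histories of the new sequence can be wrong among the sequences introduced so far. Applying (2) to those sequences gives the last statement. Q.E.D.

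*Remark 3:* These proofs use identifiers only to ensure that histories are distinct and that none is a suffix of another. Suppose the identifier of $S_i$ is replaced by a cue consisting of an opening bracket, the binary digits of $i$, and a closing bracket, written with four new symbols. Suppose also that the cue is supplied at recall and that learning steps begin once it has been read. The histories are then the proper prefixes that contain the whole cue, and Theorem 2 still applies.

If the sequences had length at most $L$ and used $\sigma$ symbols besides identifiers, we now have $\beta\le\sigma+4$ and $D\le L+\log_2k+1$. With an STM of this length, round $k$ costs $O(\sigma L(L+\log k)^2)$.

## IV. WORST-CASE TRAINING EXAMPLES

With the one-symbol identifiers of [15], the branching can be as large as the number of sequences. Our first example shows that this cost is real and that no choice of retraining order avoids it. The second shows that the cyclic procedure attains all factors of Theorem 2 at once.

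### A. Retraining in an Arbitrary Order

Suppose that every stored sequence begins with $\mathsf{BET}$ after its identifier, and that the new one begins with $\mathsf{BEET}$.

*Theorem 3:* Let $k\ge1$, and let

$$S_i=x_i\,\mathsf{BET}\,w_i\quad(1\le i\le k),\qquad Y=y\,\mathsf{BEET}\,w,$$

where $x_i$ and $y$ are identifiers, and $w_i$ and $w$ are any strings, possibly empty, that do not contain $\mathsf E$. Suppose that training on $S_1,\dots,S_k$ has made them intact. Then the first sweep of $Y$ leaves none of them intact. In every order, the round that introduces $Y$ needs a counted sweep of each $S_i$ and at least $k+1$ counted sweeps of $Y$.

*Proof:* It suffices to follow the $\mathsf E$-detectors. The histories that end in $\mathsf E$ are $x_i\mathsf{BE}$ and $y\mathsf{BEE}$, with successor $\mathsf T$, and $y\mathsf{BE}$, with successor $\mathsf E$. Before $Y$ is presented, only the successor $\mathsf T$ has occurred, so the only $\mathsf E$-detector is $\mathsf E\to\mathsf T$.

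We claim that between sweeps the $\mathsf E$-detectors are always $\mathsf E\to\mathsf T$, possibly $\mathsf{BE}\to\mathsf E$, and some of the detectors $x_i\mathsf{BE}\to\mathsf T$. In such a state only two kinds of sweep have an effect.

1) $Y$ is swept while $\mathsf{BE}$ is absent. The step at $y\mathsf{BE}$ turns $\mathsf E\to\mathsf T$ into $\mathsf{BE}\to\mathsf E$. Then $y\mathsf{BEE}$ has no winner, so $\mathsf E\to\mathsf T$ is committed again.

2) $S_i$ is swept while $\mathsf{BE}$ is present and $x_i\mathsf{BE}$ is absent. This turns $\mathsf{BE}\to\mathsf E$ into $x_i\mathsf{BE}\to\mathsf T$.

Both preserve the claim. The first sweep of $Y$ is of kind 1), and it makes every $x_i\mathsf{BE}$ wrong.

At the end of the round $Y$ is intact, so $\mathsf{BE}$ is present. Each $S_i$ is intact, so each template $x_i\mathsf{BE}$ is present too. Hence a sweep of kind 2) has occurred for each $i$, and each such sweep removed $\mathsf{BE}$. That template has therefore been produced $k+1$ times, by $k+1$ sweeps of kind 1). Q.E.D.

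With empty $w_i$ and $w$, the set has $L=5$ and $D=3$, yet one round costs at least $2k+1$. Thus no function of the sequence lengths and the degree bounds the cost of a round.

### B. Retraining by the Cyclic Procedure

*Theorem 4:* Let $\beta\ge3$, let $D\ge5$ be odd, and let $L\ge2D-2$. There is a list of at most $\beta L$ sequences, none containing a repeated symbol, with maximum length $L$, degree $D$, and branching $\beta$, whose last round under the cyclic procedure costs at least

$$\frac{(\beta-2)(L-2D+3)(D-1)(D-3)}8.\tag{4}$$

*Proof:* Put $b=\beta-2$, $s=(D-1)/2$, and $\ell=L-2s$, so that $\ell\ge2s$. Take distinct symbols $p_1,\dots,p_{L-1}$ and $\omega$. For $1\le i\le\ell$ and $1\le t\le b$, define

$$P_i=p_i\cdots p_{i+2s-1},\qquad Z_i=z_iP_i\,\omega,\qquad X_{i,t}=x_{i,t}P_i,\qquad Y=y\,p_1\cdots p_{L-1},$$

where $z_i$, $x_{i,t}$, and $y$ are identifiers. List first the $Z_i$ by decreasing $i$, then the $X_{i,t}$ by decreasing $i$, and finally $Y$. The list has $(b+1)\ell+1\le\beta L$ members.

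Only $Y$ has histories longer than $2s+1$, and each string of $2s+1$ consecutive symbols $p_i$ occurs only once in the set. Since $P_1$ is ambiguous, the degree is $2s+1=D$. An ambiguous string begins with some $p_i$. It can be preceded only by $z_i$, by one of the $x_{i,t}$, or by the symbol before $p_i$ in $Y$. The ambiguous string $p_{2s}$ has all these extensions, so the branching is $b+2=\beta$.

The histories of any one sequence end in different symbols, so one sweep makes that sequence intact. We may therefore regard every visit of the cyclic procedure as exactly one sweep, possibly without effect.

Fix $j$ with $2s\le j\le\ell$, and consider only the $p_j$-detectors. Put $a=p_{j+1}$ and $u_d=p_{j-d+1}\cdots p_j$ for $1\le d\le2s$. In the order of the list, the histories that end in $p_j$ are:

- the *$z$-histories* $z_{j-d+1}u_d$, for $d=1,\dots,2s-1$;
- the history $\zeta=z_{j-2s+1}u_{2s}$;
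- the *$x$-histories* $x_{j-d+1,t}u_d$, with $b$ of them for each $d=1,\dots,2s-1$;
- the history $\eta=y\,p_1\cdots p_j$.

We call $d$ the *level* of a $z$-history or an $x$-history. The successor of $\zeta$ is $\omega$, and all the others have successor $a$. Call the strings $u_2,\dots,u_{2s}$ the *ladder*. Four facts hold throughout training.

i) *The history $\zeta$ never commits a detector.* Suppose this has been true so far. Then a detector with template $u_1$ anticipates $a$, and only $\zeta$ can change it. In particular, $z_ju_1$ has never become a template, so $u_1$ is present after every step at $z_ju_1$. Such a step precedes the first step at $\zeta$, in an earlier round. It also precedes each later step at $\zeta$, in the same cycle. Hence $\zeta$ always has a winner.

ii) *Detectors of odd degree anticipate $a$, and those of even degree anticipate $\omega$.* By i), every detector starts by anticipating $a$. Each use of (R2) adds one to its degree and exchanges the two symbols. In particular, only $\zeta$ can move a detector from $u_{2e-1}$ to $u_{2e}$.

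iii) *At most one detector is on the ladder.* A detector enters the ladder only from $u_1$, as the winner for $\zeta$. This requires the ladder to be empty.

iv) *If $\zeta$ and all $z$-histories are correct, then $u_{2s}$ is a template.* The history $\zeta$ has odd length, so by ii) its winner has template $u_{2e}$ for some $e\le s$. Suppose $e<s$, and let $h$ be the $z$-history of level $2e+1$. By iii), the winner for $h$ has template $u_{2e}$ or $h$ itself. Both have even length, so $h$ is wrong, a contradiction.

At the end of the round that introduces $\zeta$, the ladder therefore holds only $u_{2s}$. The template $u_1$ is present because $z_ju_1$ is correct. Every $x$-history then has the winner $u_1\to a$ and is correct. Hence the $p_j$-detectors do not change until the last round, and no $x$-history is a template when that round begins.

The first step of the last round that concerns these detectors is at $\eta$. It takes the detector at $u_{2s}$ off the ladder and leaves the ladder empty. By iv), $u_{2s}$ is a template again when the round ends. So during the round some detector passes through all of $u_1,\dots,u_{2s}$. Call it the *survivor*.

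Let $1\le e<s$, and consider the moment at which $\zeta$ moves the survivor to $u_{2e}$. By iv), the round is not over. The next steps are at the $x$-histories, by increasing level. Those of level below $2e$ do not match the survivor.

If some $x$-history of level $2e$ were not already a template, the first such history would have the survivor as its winner. By ii), it would mismatch and take the survivor off the ladder permanently. Hence all $b$ of the $x$-histories of level $2e$ are already templates.

Each of the $b$ detectors with these templates climbed from $u_1$ to $u_{2e}$ during the last round, and so was moved $e$ times by $\zeta$. These detectors are distinct for distinct $e$. Therefore $\zeta$ mismatches at least

$$b\sum_{e=1}^{s-1}e=\frac{(\beta-2)(D-1)(D-3)}8$$

times in the last round, each time in a different sweep of $Z_{j-2s+1}$. There are $\ell-2s+1=L-2D+3$ values of $j$, and they concern different sequences $Z_{j-2s+1}$. Summing over $j$ gives (4). Q.E.D.

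*Corollary 1:* Let $\beta\ge3$, $D\ge5$, and $L\ge3D$. Over all lists with lengths at most $L$, degree at most $D$, and branching at most $\beta$, the largest cost of a round of the cyclic procedure is $\Theta(\beta LD^2)$, with absolute constants.

*Proof:* Combine Theorem 2 with Theorem 4, using $D-1$ in the latter when $D$ is even. Q.E.D.

*Remark 4:* The ratio of the upper bound to (4) tends to four as $\beta$, $D$, and $L/D$ grow. For $L=3D$, the last round of the example costs $\Omega(kL^2)$, where $k\le\beta L$ is the number of sequences. Hence the order of (1) cannot be improved in general, and one round can consume a constant fraction of that bound.

## V. CONTEXT LEARNING BY SPLITTING

Both examples exploit the same feature of (R2). A detector that is on its way to resolving a conflict is captured by an old sequence, and the work starts again. Interference could be avoided by giving every detector the longest possible template, but then histories with the same context would no longer have to share a detector. We instead let a detector stay with the history that committed it and leave its old template to a new detector.

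The ingredients have precedents. Storing an example only when it is misclassified is Hart's condensing rule [6]. Separating a stored key from a new one at their first difference is the insertion step of PATRICIA [10]. Making a unit more selective until it stops responding resembles match tracking in ARTMAP [2]. Our contribution is their combination in this model and the resulting bound on retraining.

### A. Formal Description

The owner of a detector is now the history at which it was committed, and it never changes. The detector keeps a *trace*, which is the content of STM at that time. The *splitting rule* consists of (R1), (R3), and the following replacement for (R2).

- **(R2′)** Let the winner $z$ for $h$ have template $u$ and owner $g$, and let it anticipate a symbol other than $\tau(h)$. Then $z$ lengthens its template along its trace to the shortest suffix $v$ of $g$ that is not a suffix of $h$, and it keeps its anticipation. A new detector $u\to\tau(h)$ is committed, with owner $h$.

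The step uses only the trace of the winner and the current input. It does not need to know which sequences are old.

*Lemma 2:* Under the splitting rule, templates remain distinct, the set of templates only grows, and statements a)–c) of Lemma 1 hold.

*Proof:* We use induction on the steps, treating (R3) as in Lemma 1. In (R2′), let $f$ be the longest common suffix of $g$ and $h$. Then $u\preceq f$, and $f$ is ambiguous. Hence $u\preceq c(h)$. The string $v$ has length $|f|+1$, so $v\preceq c(g)$. In particular $|v|\le D\le r$, and the trace is long enough. This proves a).

Since $z$ was the winner for $g$, the string $v$ was not a template. The step adds $v$ to the set of templates and keeps $u$ in it. Afterward, $z$ wins for $g$, and the new detector wins for $h$.

Let $z'$ be any other detector, with template $u'$ and owner $g'$. It could be displaced only if $u'\preceq v\preceq g'$. Both $u$ and $u'$ would then be suffixes of both $g$ and $g'$. Before the step, $z$ won for $g$ and $z'$ won for $g'$. This forces $u=u'$, a contradiction, and proves b). Statement c) follows from a) and b) as in Lemma 1. Q.E.D.

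### B. Performance

*Theorem 5:* Let $m\ge|C|$ and $r\ge D$. Under the splitting rule, the following hold for training in any order.

a) There are at most $|C|$ mismatches in all, and no history mismatches twice.

b) If $Q$ is the set of wrong histories in a state reached by training, further training on the same set produces at most $\sum_{h\in Q}d(h)$ mismatches. In particular, a round that introduces a sequence of length $L$ costs at most

$$\min\Big\{(L-1)D,\ \frac{L(L-1)}2\Big\},$$

whatever the number, lengths, and symbols of the stored sequences.

c) The total number of mismatches is at most twice the number that the original rule needs, in its most favorable order, to make all sequences intact.

*Proof:* a) Each mismatch commits one detector, and by Lemma 2 at most $|C|$ are committed. A history that mismatches becomes an owner, and an owner remains correct.

b) Call the given state initial. By a), at most $|Q|$ later mismatches occur at members of $Q$.

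Consider a mismatch at $h\notin Q$. This history had a winner initially, and templates never disappear, so the step is (R2′). Let its winner have template $u$ and owner $g$. Just before the step, this detector is the winner for both $g$ and $h$. Hence every template that matches either of them is a suffix of $u$. The initial templates are among the present ones, so $g$ and $h$ also had the same winner initially. Since $h$ was then correct and $\tau(g)\ne\tau(h)$, we have $g\in Q$.

Thus every mismatch outside $Q$ raises the degree of a detector owned by some $g\in Q$. Each $g$ owns at most one detector, whose degree stays between $1$ and $d(g)$. The number of mismatches is therefore at most

$$|Q|+\sum_{g\in Q}(d(g)-1)=\sum_{g\in Q}d(g).$$

For a round, apply this to the sequences introduced so far. Then $Q$ consists of histories of the new sequence, and $d(g)\le\min\{D,|g|\}$.

c) Fix a *reference network* in which all sequences are intact, and let $\Pi$ be the set of suffixes of its templates. Then $|\Pi|$ is at most the sum of its degrees. If the original rule produced the reference network, this sum equals the number of mismatches it made. It therefore suffices to show that the splitting rule makes at most $2|\Pi|$ mismatches.

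Say that a detector with template $u$ and owner $g$ *covers* every string $w$ with $u\preceq w\preceq g$. Consider a step (R2′), in the notation of Lemma 2, and let $w$ be the suffix of $h$ of length $|f|+1$. Of the strings that $z$ covered, those of length at most $|f|$ pass to the new detector, and the others stay with $z$. So a covered string remains covered.

The new detector covers $w$. Suppose a detector with template $u'$ and owner $g'$ covered $w$ before the step. Then $u'\preceq h$ gives $|u'|\le|u|$, and $u\preceq w\preceq g'$ gives $|u|\le|u'|$. That detector would be $z$, although $w$ is not a suffix of $g$. Hence $w$ is covered for the first time. By Lemma 2, $v$ becomes a template for the first time.

At least one of $v$ and $w$ lies in $\Pi$. Otherwise every reference template matching $g$ or $h$ would be a suffix of $f$. The two histories would then have the same reference winner, despite their different successors.

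Finally, a step (R3) creates a template for the first time, and this template lies in $\Pi$ because the history has a reference winner. So each mismatch makes some member of $\Pi$ a template for the first time or covers some member of $\Pi$ for the first time. There are at most $2|\Pi|$ such events. Q.E.D.

As an illustration, take the set of Theorem 3 with empty $w_i$ and $w$ and with $k\ge2$, and let $x_1\mathsf{BE}$ own the detector $\mathsf E\to\mathsf T$. One sweep of $Y$ leaves the $\mathsf E$-detectors

$$x_1\mathsf{BE}\to\mathsf T,\qquad\mathsf{BE}\to\mathsf E,\qquad\mathsf E\to\mathsf T.$$

The sequences $S_2,\dots,S_k$ are no longer intact. A sweep of any one of them replaces the middle detector by $y\mathsf{BE}\to\mathsf E$ and $\mathsf{BE}\to\mathsf T$, which restores them all. The round costs two sweeps, against at least $2k+1$ under the original rule.

## VI. DISCUSSION

Table I compares the guarantees for $k$ sequences of length at most $L$. The two $O(kL^2)$ entries are not stated in [15], but follow from its proof by counting degree increments.

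**TABLE I**
UPPER BOUNDS FOR INCREMENTAL LEARNING

| | Detectors | All rounds together | One round |
|---|---|---|---|
| Proof in [15] | $N$ | $O(kL^2)$ | $O(kL^2)$ |
| Original rule, Theorems 1 and 2 | $\lvert C\rvert$ | $W$ | $\beta(L-1)D(D+1)/2$ |
| Splitting rule, Theorem 5 | $\lvert C\rvert$ | $\lvert C\rvert$ | $\min\{(L-1)D,\ L(L-1)/2\}$ |

For sequences of bounded length, the original rule is capacity independent on average, and it is so in every round when the branching is bounded. Without a bound on the branching, a single addition can require every stored sequence to be retrained. This agrees with the simulations of [15], which show a flat trend with large variations between rounds.

The explanation offered in [15] was that a new sequence disturbs only a limited number of detectors. Theorem 2 gives a precise form of this idea. Theorem 3 shows its limit, because one disturbed template may serve many sequences that cannot share a repair.

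The splitting rule removes this obstacle while keeping the bound of one detector per context. Retroactive interference still occurs, but its repair is bounded by the new sequence alone. The price is that each detector stores a trace of up to $r$ symbols. On a particular set the rule may also commit more detectors than the original rule does.

Three matters are left open. We have specified the splitting rule by its learning steps and have not given weight equations for it. We have not analyzed the chunking network of [15], in which a degree can grow by more than one in a step. Finally, both rules need $r\ge D$, so learning sets whose degree exceeds the STM capacity requires a different architecture.

## APPENDIX

The description in Section II-B corresponds to equations (A1)–(A9) of [15] as follows.

The shift registers (A3) and the sensitivity (A5) let a detector of degree $j$ see the last $j$ symbols. One-shot learning (A4) and the threshold update (A6) tune it to those symbols, which form its template. The temporal masking result of [14], as stated in [15, Section II-B], says that a parameter of the learning rule can be chosen so that the detector of a string is preferred to the detectors of its suffixes. This gives the longest-match definition of the winner.

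The modulator (A7) signals a wrong anticipation. Equation (A8) then adds one to the degree of the winner before its weights are updated, and (A9) links the winner to the symbol that actually arrived. This is (R2). An uncommitted detector has degree zero and no link, so the same equations give (R3).

Like the proof of [15, Theorem 1], this correspondence assumes parameters for which one-shot learning and temporal masking hold. Our proofs use only the resulting learning steps.
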